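# Concentric mixtures of Mallows models: the computational threshold for recovering the consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concentric mixture of Mallows models, all voters share one consensus ranking but differ in an unknown level of expertise. We determine when the consensus of $n$ items can be recovered in polynomial time, for any number of components and any weights and dispersions. The answer is an explicit number $\Gamma$ attached to the electorate. If $\Gamma\ge\log^8 n$, an iterated expert Borda count recovers the consensus up to a vanishing fraction of pairs, from complete rankings or from top-$k$ rankings with $k=\Omega(n)$. If $\Gamma\le n^{-\varepsilon}$, no polynomial-time algorithm beats a random guess, assuming the hardness of a partite planted biclique problem. We also find the thresholds for unlimited computation and for exact recovery. Already with two components, a sample can determine the consensus exactly while no efficient voting rule beats chance.

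## 1 INTRODUCTION

Rank aggregation treats ballots as noisy reports of one correct ranking. The standard noise model is that of Mallows [18], in which the probability of a ballot decays exponentially with its Kendall's-$\tau$ distance to a consensus $\sigma_0$. Collas and Irurozki [10] studied *concentric* mixtures, whose components share $\sigma_0$ and differ in their dispersion. They proposed an expert Borda rule, which first identifies the reliable voters and then aggregates their ballots.

**Real world motivation** An open platform collects one ranking from each of many anonymous raters. A few are well informed, more are slightly informed, and most answer at random. With the consensus in hand we could recognize the informed raters, and with the informed raters in hand we could compute the consensus. We ask when this circle can be broken efficiently.

**Our contributions** We answer this question for arbitrary concentric mixtures, up to subpolynomial factors.

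- We give a parameter-free iterated expert Borda algorithm that succeeds once $\Gamma$ is polylogarithmic (Theorem 6).
- We prove a matching conditional lower bound against all polynomial-time algorithms. It holds for every mixing distribution, even a known one (Theorem 7).
- We determine what unlimited computation achieves, for approximate recovery (Theorem 8) and exact recovery (Theorem 9).

**Related work** Sample bounds for a single Mallows model appear in [3, 7, 8]. For two concentric components, [10] separates the voters when the expected distances to $\sigma_0$ differ by a factor above 2, and evaluates expert Borda experimentally. Mixtures with a fixed number of components are studied in [1, 9, 15, 19]. The lower bounds there are information-theoretic or concern algorithms restricted to local queries. To our knowledge, no earlier work locates a computational threshold for Mallows mixtures by an average-case reduction.

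Weighting raters by their agreement with a current estimate goes back to Dawid and Skene [11]; see also [13]. For binary crowdsourcing, Schmidt and Zdeborová [20] found regimes where message passing is suboptimal. Our condition on $\Gamma$ is a coarse analogue of their requirement that the iteration meet no bad fixed point.

Our reduction uses Gaussianization and cloning [5, 17], random design matrices [4], and a signed-kernel construction in the spirit of [16]. It must also work where the presence of a signal is easy to detect. For planted submatrices and subgraphs, that obstacle has been approached through low-degree polynomials [14, 21] and through reductions covering part of the conjectured region [6].

Section 2 fixes the model and the hardness assumption. Section 3 gives two tools for a single Mallows model. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. Proofs are in the supplementary materials.

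## 2 PRELIMINARIES

For $\pi\in S_n$, $\pi(a)$ is the rank of item $a$. The distance $d(\pi,\sigma)$ counts discordant pairs, and $M(\sigma_0,\theta)$ gives $\pi$ probability proportional to $e^{-\theta d(\pi,\sigma_0)}$. The inversion vector
$$V_a(\pi)=\#\{b>a:\pi(b)<\pi(a)\}$$
is a bijection from $S_n$ onto $\prod_a\{0,\dots,n-a\}$.

There are $m$ voters with independent ballots $\pi_i\sim M(\sigma_0,\theta_i)$, $\theta_i\ge0$, of which we see the first $k$ positions. The *quality* of voter $i$ is
$$\lambda_i=\min(1,n\theta_i).$$
Such a voter orders on average a fraction $\frac12+\Theta(\lambda_i)$ of the pairs correctly.

Throughout, $m\le n^K$ and $k\ge\alpha n$ for a fixed integer $K$ and a fixed $\alpha>0$. We take $n$ large and write $\ell=\log n$. Positive constants $c,C$ depend only on fixed parameters. The symbol $\|\cdot\|$ is the Euclidean or operator norm.

Our upper bounds hold for all fixed $\sigma_0,\theta_1,\dots,\theta_m$. Our lower bounds hold in the *mixture setting*. There the $\theta_i$ are i.i.d. from a known law $G=G_n$ with at most $n^K$ atoms, $\sigma_0$ is uniform, and complete ballots are observed.

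Let $d_k(\hat\sigma,\sigma_0)$ count the discordant pairs that contain one of the first $k$ items of $\sigma_0$. *Recovery* means $d_k=o(n^2)$. An estimate *beats chance by $\eta$* if $d(\hat\sigma,\sigma_0)\le(\frac12-\eta)\binom n2$. Recovery allows one to beat chance by a constant: keep the first $k$ items of $\hat\sigma$ and shuffle the others.

**Hardness assumption** In the *partite planted biclique* problem, a binary matrix has $h_1$ blocks of $N_1$ rows and $h_2$ blocks of $N_2$ columns. Under the null, its entries are independent fair bits. Under the alternative, one row of each row block and one column of each column block are chosen uniformly, and the submatrix they span is set to 1. The advantage of a test is the difference between its rejection probabilities under the two laws. Tests may be randomized and non-uniform, and we count real arithmetic and Gaussian sampling at unit cost.

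**Conjecture 1.** *Fix $\gamma>0$. If $n^\gamma h_j\le N_j\le n^{O(1)}$ for $j=1,2$, every polynomial-time test has advantage $o(1)$.*

The bipartite conjectures of Brennan and Bresler partition at most one side, whereas Conjecture 1 partitions both. It follows from their partite hypergraph conjecture [4, Conjecture 2.3], which we use in this form. Fix $s\ge3$, and take a random $s$-uniform hypergraph of density $\frac12$ on $H$ parts of size $N$, with $H=o(N)$. Then polynomial-time tests have advantage $o(1)$ in detecting a clique planted on one uniform vertex of each part.

**Lemma 2.** *The partite hypergraph conjecture, for all $s\ge3$, implies Conjecture 1.*

## 3 RANKING STATISTICS UNDER THE MALLOWS MODEL

The centered Borda score of a top-$k$ ballot is the vector
$$X(a)=\frac{(k+1-\pi(a))_+}{k}-\frac{k+1}{2n}.$$

**Lemma 3.** *Let $\sigma_0$ be the identity. Let $u,u'$ be the means of $X$ for voters of qualities $\lambda,\lambda'$. Then:*

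1. *$\mathbb E\exp\langle w,X-u\rangle\le\exp(\|w\|^2/4)$ for all $w\in\mathbb R^n$.*
2. *$|u(a)|\le\lambda$ for all $a$.*
3. *$u$ is non-increasing, and $u(a)-u(a+1)\ge c\lambda(k-a)^2/n^3$ for $a<k$.*
4. *$\langle u,u'\rangle\ge cn\lambda\lambda'$.*

**Sampling without knowing the consensus** The usual sampler draws independent inversion coordinates relative to a known center [10, 12]. A reduction must produce ballots around a center that it does not know. We therefore use a large family of centers for which one fixed inversion vector has independent coordinates.

For $v\in\{\pm1\}^n$, let $\sigma^v$ list the items with $v_a=1$ in increasing order, followed by the other items in decreasing order. In social choice these rankings form the caterpillar group-separable domain.

**Lemma 4.** *(a) For every $\pi$,*
$$\binom n2-2d(\pi,\sigma^v)=\sum_a v_a\,\big(n-a-2V_a(\pi)\big).\tag{1}$$
*Under $M(\sigma^v,\theta)$ the $V_a(\pi)$ are independent, with $\mathbb P(V_a=j)\propto e^{-\theta v_aj}$.*

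*(b) There is one polynomial-time randomized map that, for every $v$ and every $0\le\lambda\le n^{-1/4}$, sends $\mathcal N(\ell^2\lambda v,I_n)$ to within total variation $n^{-K-1}$ of $M(\sigma^v,\lambda/n)$.*

## 4 RECOVERABILITY OF CONCENTRIC MIXTURES

Suppose we hold a score vector whose squared correlation with the consensus is $x$. The agreement of voter $i$ with it stands out from the noise roughly when $n\lambda_i^2x\ge1$. This suggests the following definition.

**Definition 5.** For $x\in[0,1]$ let
$$\Phi(x)=\frac1m\Big(\sum_i\lambda_i\Big)^2+\max_i\lambda_i^2+\sum_{i:\;n\lambda_i^2x\ge1}\lambda_i^2,\qquad\quad\Gamma=\inf_{0<x\le1}\frac{\Phi(x)}{x}.$$

The three terms measure the evidence in the plain Borda count, in the best single ballot, and in the voters recognizable at level $x$. A large $\Gamma$ says that every level supplies enough evidence to reach a higher one.

### 4.1 Estimating the consensus with iterated expert Borda

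A *weighting* is a nonnegative unit vector $\omega\in\mathbb R^m$. Write $X(\omega)=\sum_i\omega_iX_i$ and $\Lambda(\omega)=\sum_i\omega_i\lambda_i$.

> **Algorithm 1: Iterated expert Borda**
>
> 1. Set $T=\lceil\log_2n\rceil+1$. Assign the voters independently and uniformly to groups $I_0,\dots,I_T$.
> 2. The *seeds* are the $m$ coordinate vectors and, if $I_0\ne\emptyset$, the uniform weighting on $I_0$.
> 3. From each seed $\omega$, do the following for $t=1,\dots,T$.
>    - Put $w=X(\omega)$. Compute $y_i=\langle w,X_i\rangle/\|w\|$ for every $i\in I_t$ outside the support of the seed.
>    - Select the voters with $y_i\ge\ell$. Replace $\omega$ by the weighting proportional to $y_i$ on the selected voters.
>    - If $w=0$ or nobody is selected, end this run.
> 4. Among all weightings seen, seeds included, take $\hat\omega$ maximizing $\|X(\omega)\|$. Return the ranking $\hat\sigma$ by decreasing $X(\hat\omega)$.

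The algorithm uses $O(m^2n)$ operations and one sort.

**Theorem 6.** *If $\Gamma\ge\ell^8$, then with probability at least $1-n^{-3}$,*
$$d_k(\hat\sigma,\sigma_0)\le Cn^2\ell^{-1/7}\qquad\text{and}\qquad\Lambda(\hat\omega)^2\ge c\,\Phi(\ell^{-3})/\ell^4 .$$

### 4.2 Optimality among polynomial-time algorithms

**Theorem 7.** *Assume Conjecture 1 and fix $\varepsilon,\eta>0$. In the mixture setting, for all sequences $m$ and $G$ and every polynomial-time estimator $\hat\sigma$,*
$$\mathbb P\big(\Gamma\le n^{-\varepsilon}\ \text{ and }\ \hat\sigma\text{ beats chance by }\eta\big)\longrightarrow0 .$$

Thus one level at which the evidence runs short stops every efficient algorithm, however much evidence lies above it.

The reduction first generates, from a consensus of its own, all the information available up to the failing level. The posterior given this information is a product measure. The reduction then discards its consensus and lets the planted biclique select a new one from that posterior.

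### 4.3 Estimating the consensus with unlimited computation

Without a limit on time, only the top level matters.

**Theorem 8.** *(a) If $\Phi(\ell^{-3})\ge\ell^2$, a search over all sets of voters achieves both conclusions of Theorem 6, with the same probability.*

*(b) Fix $\eta>0$ and let $\delta_n\to0$. In the mixture setting, every estimator satisfies*
$$\mathbb P\big(\Phi(1)\le\delta_n\text{ and }\hat\sigma\text{ beats chance by }\eta\big)\to0.$$

### 4.4 Exact recovery

For exact recovery, dispersions beyond $1/n$ continue to help. Let $\vartheta_i=\min(1,\theta_i)$ and
$$\Psi(x)=\frac1m\Big(\sum_i\vartheta_i\Big)^2+\max_i\vartheta_i^2+\sum_{i:\;n\lambda_i^2x\ge1}\vartheta_i^2 .$$

**Theorem 9.** *Let $k=n$.*

*(a) If $\Psi(\ell^{-3})\ge\ell^{10}$, then $\sigma_0$ can be found exactly with probability $1-O(1/n)$. If also $\Gamma\ge\ell^8$, this takes polynomial time.*

*(b) Let $\delta_n\to0$. In the mixture setting, every estimator satisfies $\mathbb P(\Psi(1)\le\delta_n\text{ and }\hat\sigma=\sigma_0)\to0$.*

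By Theorems 7 and 9(b), both conditions in (a) are needed for efficient exact recovery, up to the stated slack.

## 5 EXAMPLES

### 5.1 Experts and uniform voters

**Corollary 10.** *Let each voter be an expert of quality $\lambda=n^{-\beta}$ with probability $r=n^{-\rho}$, and uniform otherwise, for fixed $\beta,\rho>0$. Up to factors $n^{o(1)}$, the number of voters necessary and sufficient for recovery is as follows. Necessity in the middle entry of the last column assumes Conjecture 1.*

| | Experts known | Unlimited time | Polynomial time |
|---|---|---|---|
| $\beta<\frac14$ | $\frac1{r\lambda^2}$ | $\frac1{r\lambda^2}$ | $\frac1{r\lambda^2}$ |
| $\frac14<\beta<\frac12$ | $\frac1{r\lambda^2}$ | $\frac1{r\lambda^2}$ | $\frac1{r\lambda^2}+\frac1{r^2n\lambda^4}$ |
| $\beta>\frac12$ | $\frac1{r\lambda^2}$ | $\frac1{r^2\lambda^2}$ | $\frac1{r^2\lambda^2}$ |

For instance, take $\lambda=n^{-1/3}$, $r=n^{-3}$ and $m=n^6$. Then $\Psi(\ell^{-3})\asymp n^{1/3}$ and $\Gamma\asymp n^{-1/3}$. Complete ballots determine $\sigma_0$ exactly, yet under Conjecture 1 no efficient rule orders 51% of the pairs correctly.

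### 5.2 Several levels of expertise

Take $m=n^2$ voters, all uniform except for three groups. Their squared qualities are $n^{-0.4}$, $n^{-0.56}$ and $n^{-0.8}$, and their expected sizes are $n^{0.01}$, $n^{0.46}$ and $n$. Then $\Gamma\asymp n^{0.05}$, so Algorithm 1 succeeds. The first group reveals the second, and the second reveals the third.

Almost all of $\Phi(1)\asymp n^{0.2}$ comes from the third group. Yet deleting the first group gives $\Gamma\asymp n^{-0.12}$, and deleting the second gives $\Gamma\asymp n^{-0.19}$. A statistically negligible group can therefore be computationally indispensable.

## 6 CONCLUSIONS

One function $\Phi$ describes consensus recovery in all concentric Mallows mixtures. Recovery is possible when $\Phi$ is large at the top level. It is efficient when $\Phi(x)$ exceeds $x$ at every level, and iterated expert Borda then achieves it.

Three questions remain open: the computational threshold for short lists ($k\le n^{1-\Omega(1)}$), the sharp constants, and whether ordinary planted clique can replace Conjecture 1.

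---

# SUPPLEMENTARY MATERIALS

## A Proof of Lemma 2

Let $h=\lceil n^{\gamma/4}\rceil$, and let $s_j\ge2$ be minimal with $h^{s_j}\ge h_j$. Then $h^{s_j}\le h^2h_j$. The $s_j$ are bounded, so we may take them constant by passing to subsequences.

Put $s=s_1+s_2$ and take a hypergraph instance with $sh$ parts of size $h\lceil\ell\rceil$. Divide the parts into $s$ groups of $h$. A row is a choice of one vertex from each of the first $s_1$ groups, and a column is such a choice from the other groups. The entry is the indicator of the resulting hyperedge. Distinct entries use distinct hyperedges.

Group the rows, and the columns, by the parts they use. Side $j$ then has $h^{s_j}\ge h_j$ blocks of size $(h\lceil\ell\rceil)^{s_j}\le N_j$. Under the alternative, each block has exactly one member made of clique vertices. Keep $h_j$ blocks, pad them to size $N_j$ with fair bits, and shuffle within blocks. This maps both hypotheses exactly. ∎

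## B Proof of Lemma 3

The set $S_j$ of the first $j$ items of a ballot has law proportional to $\prod_{a\in S_j}e^{-\theta a}$. Its indicator is a vector of independent Bernoulli variables conditioned on their sum, and such vectors are negatively associated [2]. For $w$ of constant sign, negative association and Hoeffding's lemma give
$$\mathbb E\exp\langle w,\mathbf 1_{S_j}-\mathbb E\mathbf 1_{S_j}\rangle\le e^{\|w\|^2/8}.$$
For general $w$, Cauchy–Schwarz on the positive and negative parts gives $e^{\|w\|^2/4}$. Up to a constant vector, $X=\frac1k\sum_{j\le k}\mathbf 1_{S_j}$, so item 1 follows by convexity.

Exchanging items $a$ and $a+1$ in a ballot changes its distance to the identity by exactly one. Hence
$$u(a)-u(a+1)=\tanh(\theta/2)\,\mathbb E|X(a)-X(a+1)|\in[0,\theta].\tag{2}$$
The entries of $u$ sum to zero and their range is at most $\min(1,n\theta)$. This gives item 2.

For item 3, let $\Delta=k-a$ and $j=a+\lfloor\Delta/2\rfloor$. By the same exchange, the numbers $\mathbb P(\pi(b)\le j)$ are non-increasing in $b$. They sum to $j$, so
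$$\mathbb P(\pi(a)\le j)\ge\frac{j-a+1}{n}\ge\frac{\Delta}{2n}.$$
Reveal the ballot from the top. When $N$ items remain, their order is again Mallows, so a given item comes next with probability at most $(\sum_{i<N}e^{-\theta i})^{-1}\le\theta+1/N$.

Let $h=\lfloor\min(\Delta/16,1/(4\theta))\rfloor$, and suppose the first of $a,a+1$ appears by position $j$. During the next $h$ steps we have $N\ge\Delta/4$, so the other item avoids those positions with probability at least $\frac12$. In that case $|X(a)-X(a+1)|\ge(h+1)/k$. Since
$$\tanh(\theta/2)(h+1)\ge c\min(1,\theta\Delta)\ge c\lambda\Delta/n,$$
equation (2) gives item 3.

Finally, $n\langle u,u'\rangle=\sum_{a<b}(u(a)-u(b))(u'(a)-u'(b))$. All terms are nonnegative, and those with $a\le k/4$ and $b\ge k/2$ are at least $c\lambda\lambda'$. ∎

## C Proof of Lemma 4

(a) For $a<b$, item $a$ precedes $b$ in $\sigma^v$ exactly when $v_a=1$. The pairs with smaller item $a$ therefore contribute $V_a(\pi)$ to the distance if $v_a=1$, and $n-a-V_a(\pi)$ otherwise. This proves (1), and the product form follows.

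(b) We treat each coordinate separately. Put $t=\lambda v_a$. The target law of $V_a$ has density
$$f_j(t)=\frac{e^{-tj/n}}{\operatorname{avg}_{0\le i\le n-a}e^{-ti/n}}$$
with respect to the uniform law. For complex $|t|\le\frac12$ we have $|f_j(t)|\le\sqrt e/(2-\sqrt e)<5$. Hence $f_j(t)=1+\sum_{p\ge1}c_p(j)t^p$, with $|c_p(j)|\le5\cdot2^p$ and $\sum_jc_p(j)=0$.

Let $\mathrm{He}_p$ be the monic Hermite polynomials, so that $\mathbb E\,\mathrm{He}_p(y)=\mu^p$ for $y\sim\mathcal N(\mu,1)$. Given an input $y$ with $|y|\le\ell$, output $j$ with density
$$1+\sum_{p=1}^{4K+12}c_p(j)\,\ell^{-2p}\,\mathrm{He}_p(y).$$
This is a probability density, because the sum is $O(1/\ell)$ and averages to zero over $j$. If $|y|>\ell$, output a uniform $j$.

For $y\sim\mathcal N(\ell^2t,1)$, the event $|y|>\ell$ contributes $n^{-\omega(1)}$ to each expectation. The omitted Taylor terms total $O(n^{-K-3})$. Sum these errors over the $n$ coordinates, and convert the inversion vector into a ranking. ∎

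## D Proof of Theorem 6

Take $\sigma_0$ to be the identity. Write $X_i=u_i+\xi_i$ with $u_i=\mathbb EX_i$, and define $u(\omega)$ and $\xi(\omega)$ linearly. With $\Lambda=\Lambda(\omega)$, Lemma 3 gives
$$c\sqrt n\Lambda\le\|u(\omega)\|\le\sqrt n\Lambda,\qquad cn\Lambda\lambda_j\le\langle u(\omega),u_j\rangle\le n\Lambda\lambda_j.\tag{3}$$
Let $\lambda_*=\max_i\lambda_i$. Let $S(x)$ be the last sum in $\Phi(x)$, and $S_t(x)$ its part over $I_t$.

**A good event.** With probability at least $1-n^{-3}$, all of the following hold.

- (E1) Every weighting satisfies $\|\xi(\omega)\|^2\le C(n+\ell\,|\operatorname{supp}\omega|)$.
- (E2) Every seed satisfies $\|\xi(\omega)\|^2\le Cn$ and $|\langle\xi(\omega),u_j\rangle|\le C\sqrt{\ell n}\,\lambda_j$ for all $j$.
- (E3) Whenever $y_i$ is computed, $|\langle w,\xi_i\rangle|\le C\sqrt\ell\,\|w\|$.
- (E4) $S_t(x)\ge cS(x)/\ell-C\ell\lambda_*^2$ for all $t,x$, and $\sum_{i\in I_0}\lambda_i\ge c\sum_i\lambda_i/\ell-C\ell\lambda_*$.

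Indeed, for fixed unit vectors $\omega$ and $w$, Lemma 3(1) gives $\mathbb P(|\langle w,\xi(\omega)\rangle|>y)\le2e^{-y^2}$. For (E1), take a union bound over the at most $m^j$ supports of size $j$ and over $\frac14$-nets of sizes $9^j$ and $9^n$. The same bound gives (E2). It gives (E3) because, given the groups, $w$ is independent of the ballot being scored. Property (E4) is the Chernoff bound, applied to the at most $m+1$ sets that define $S(x)$ and to the sum of the $\lambda_i$.

Let $\Lambda_0\ge\lambda_*$ be the largest value of $\Lambda$ on a seed. By (E4),
$$\Phi(0)\le C\ell^4\Lambda_0^2.\tag{4}$$
Moreover $n\Lambda_0^2\ge\ell^2$. This is clear if $n\lambda_*^2\ge\ell^2$. Otherwise $\Phi(0)=\Phi(\ell^{-2})\ge\ell^6$, and (4) applies.

**The noise stays small.** A selected voter has $\ell\le y_i\le\sqrt n\lambda_i+C\sqrt\ell$, so $y_i\le2\sqrt n\lambda_i$. If $y$ is the vector of selected scores, the new weighting therefore satisfies
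$$\sqrt n\,\Lambda\ge\tfrac12\|y\|\ge\tfrac12\,\ell\,|\operatorname{supp}\omega|^{1/2}.$$
By (E1), and by (E2) for coordinate vectors together with Cauchy–Schwarz,
$$\|\xi(\omega)\|\le C\sqrt n\,\big(1+\Lambda/\sqrt\ell\big),\qquad|\langle\xi(\omega),u_j\rangle|\le Cn\Lambda\lambda_j/\sqrt\ell.\tag{5}$$
By (E2), the first bound also holds for every seed, and the second for the best seed.

**One round.** Follow the run from the best seed. Let $\Lambda$ and $\Lambda'$ be the values before and after round $t$, with $\Lambda'=0$ if the run ends. Put $\varrho=n\Lambda/\|w\|$. By (3), (5) and (E3), we have $w\ne0$ and
$$\varrho\ge c\sqrt n\min(1,\Lambda),\qquad c\varrho\lambda_i-C\sqrt\ell\le y_i\le2\varrho\lambda_i+C\sqrt\ell .$$
Every selected voter has $y_i\le4\varrho\lambda_i$, so $\Lambda'\ge\|y\|/(4\varrho)$.

Put $x=\min(1,\Lambda^2)/\ell^3$. A scored voter with $n\lambda_i^2x\ge1$ has $\varrho\lambda_i\ge c\ell^{3/2}$, and is selected with $y_i\ge c\varrho\lambda_i$. At most one voter of $I_t$ is not scored. With (E4) and (4), this gives
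$$\Lambda'^2\ge c\big(S_t(x)-\lambda_*^2\big)\ge c\,\Phi(x)/\ell-C\ell^3\Lambda_0^2.\tag{6}$$

While $\Lambda_0\le\Lambda<1$, we have $\Phi(x)\ge\ell^5\Lambda^2$, so (6) gives $\Lambda'^2\ge2\Lambda^2$. Thus $\Lambda\ge1$ after at most $T-1$ rounds. One more use of (6), now with $x=\ell^{-3}$, gives
$$\max(\Lambda'^2,\Lambda_0^2)\ge c\,\Phi(\ell^{-3})/\ell^4\ge c\ell .$$

**The output.** By (3) and (5), every weighting seen satisfies
$$c\Lambda-C\le\|X(\omega)\|/\sqrt n\le C(1+\Lambda).$$
Hence $\hat\Lambda=\Lambda(\hat\omega)$ obeys the claimed lower bound, and
$$\|\xi(\hat\omega)\|^2\le Cn\hat\Lambda^2/\ell.\tag{7}$$
Up to here we have used only items 1, 2 and 4 of Lemma 3.

Let $\tau=\ell^{-1/7}$. By item 3, if $a\le k-2\tau n$ and $b\ge a+\tau n$, coordinate $a$ of $u(\hat\omega)$ exceeds coordinate $b$ by at least $c\hat\Lambda\tau^3$. By (7), at most $Cn/(\ell\tau^6)=C\tau n$ coordinates of $\xi(\hat\omega)$ reach half that size. So at most $C\tau n^2$ such pairs are misordered. Only $C\tau n^2$ other pairs count in $d_k$. ∎

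## E Preliminaries for the lower bounds

**Lemma 11.** *In the mixture setting, fix $x\in(0,1]$ and $0<\varphi<1$. Suppose an event $\mathcal A\subseteq\{\Phi(x)\le\varphi\}$ has probability at least $p>0$. Replace $G$ by its conditional law given $\lambda^2\le\varphi$. Then still $\mathbb P(\mathcal A)\ge p$, and*
$$m(\mathbb E\lambda)^2+m\,\mathbb E[\lambda^2;\,n\lambda^2x\ge1]\le20\varphi/p^2.\tag{8}$$
*The same holds for $\Psi$, with $\vartheta$ replacing $\lambda$ except in the condition $n\lambda^2x\ge1$.*

*Proof.* We condition on a product event that contains $\mathcal A$, so the probability of $\mathcal A$ cannot decrease.

Let $Y$ be a sum of independent variables in $[0,b]$, and suppose $\mathbb P(Y\le b')\ge p$ with $b'\ge b$. Since $\operatorname{Var}Y\le b\,\mathbb EY$, Chebyshev's inequality gives $\mathbb EY\le4b'/p$. Apply this to $\sum_i\lambda_i$ with $b'=\sqrt{m\varphi}$, and to the last sum in $\Phi(x)$ with $b'=\varphi$. ∎

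Given $x$, call a voter *strong* if $n\lambda^2x\ge1$, and *weak* otherwise. Conditioning on being weak does not increase the mean of $\lambda$ or of $\theta$. We also relabel the items at random before calling an estimator. Its success probability is then the same for every $\sigma_0$.

## F Proof of Theorem 7

We write $\lesssim$ for an inequality up to a fixed power of $\ell$. We may assume $\varepsilon\le1$. Suppose the probability in the theorem does not tend to zero. We construct a test that contradicts Conjecture 1.

**Step 1: fixing the failing level.** The function $\Phi$ is non-decreasing, and it is constant on $[0,1/n)$. So $\Gamma\le n^{-\varepsilon}$ gives $x\in[\frac1{2n},1]$ with $\Phi(x)\le2n^{-\varepsilon}x$. After rounding $x$ down to a power of $n^{-\varepsilon/3}$,
$$\Phi(x)\le\varphi:=n^{-\gamma}x,\qquad\gamma=\varepsilon/2 .$$
There are $O(1)$ rounded values. Along a subsequence, there is therefore a deterministic $x=x_n$ such that, with probability at least a constant $p>0$, we have $\Phi(x)\le\varphi$ and $\hat\sigma$ beats chance by $\eta$. Apply Lemma 11. Now $\lambda=n\theta\le\sqrt\varphi$ always, and (8) holds.

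Let $G_{\mathrm w}$ be the law of a weak voter's quality, or the point mass at 0 if there are no weak voters. It is supported on $[0,\zeta]$, where $\zeta^2=\min(\varphi,1/(nx))$. Let $\bar z$ be its mean and $\nu\le\zeta\bar z$ its second moment. Then
$$m\bar z^2\le C\varphi,\qquad n\varphi\zeta^2\le n^{-\gamma},\qquad n\zeta^4\le n^{-\gamma},\qquad mn\nu^2\le Cn^{-\gamma}.\tag{9}$$

**Step 2: side information.** Draw $v$ uniformly from $\{\pm1\}^n$ and, independently, $z\sim G_{\mathrm w}^{\otimes m}$. Draw the set of strong voters and their dispersions according to $G$, and draw their ballots around $\sigma^v$. Call these data on the strong voters $\mathcal F_0$. Each weak voter $i$ is assigned dispersion $z_i/n$, so the dispersions are i.i.d. from $G$.

Let $T$ be a large constant and $B=\ell^2\sqrt{2T+1}$. Starting from $\hat z_{-1}=0$ and $\hat v_{-1}=0$, define
$$\hat z_t=\mathbb E[z\mid\mathcal F_t],\qquad\hat v_t=\mathbb E[v\mid\mathcal F_t],\qquad f_t=\hat z_t-\hat z_{t-1},\qquad g_t=\hat v_t-\hat v_{t-1}.$$
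For $0\le t<T$, obtain $\mathcal F_{t+1}$ by adding to $\mathcal F_t$ the two $m\times n$ matrices
$$P_t=Bf_tv^\top+W_t,\qquad Q_t=Bzg_t^\top+W_t',$$
where $W_t,W_t'$ are fresh standard Gaussian matrices.

By Lemma 4(a), the coordinates of $(z,v)$ are independent given $\mathcal F_0$. Up to a constant, the log-likelihood of $(P_t,Q_t)$ at a candidate $(z^\circ,v^\circ)$ is
$$\sum_av_a^\circ\,B(P_t^\top f_t)_a+\sum_i\Big(z_i^\circ\,B(Q_tg_t)_i-\tfrac12B^2\|g_t\|^2(z_i^\circ)^2\Big).\tag{10}$$
This is additive over coordinates. Every posterior is therefore a product measure, computable in polynomial time.

**Step 3: the increments vanish.** Put $a_t=\|f_t\|$ and $b_t=\|g_t\|/\sqrt n$. By (9), $a_0\le C\sqrt\varphi$.

To bound $b_0$, note that $\hat v_0(a)=\tanh H_a$, where
$$H_a=\sum_{i\text{ strong}}\theta_i\Big(\frac{n-a}2-V_a(\pi_i)\Big).$$
Given $v$ and the dispersions, the terms are independent and bounded by $\lambda_i/2$. Their means are at most $\lambda_i^2/4$ in absolute value, because $|\partial_\theta\mathbb EV_a|=\operatorname{Var}V_a\le n^2/4$. With probability $1-o(1)$, (8) gives $\sum_{i\text{ strong}}\lambda_i^2\le\ell\varphi$, and then $H_a$ has conditional second moment at most $\ell\varphi$. By Markov's inequality, $b_0\le\ell\sqrt\varphi$ with probability $1-o(1)$.

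Also with probability $1-o(1)$, for all $t,a,i$,
$$|(W_t^\top f_t)_a|\le\ell\|f_t\|,\qquad|(W_t'g_t)_i|\le\ell\|g_t\|.$$
On these events we prove by induction that $a_t,b_t\lesssim\sqrt\varphi$, that each posterior second moment of $z_i$ is at most $2\nu$, and that
$$b_{t+1}\lesssim a_t,\qquad a_{t+1}\lesssim n^{-\gamma/2}b_t.\tag{11}$$

The coefficient of $v_a^\circ$ in (10) is at most $B^2a_t^2+B\ell a_t\lesssim a_t$ in absolute value. Since $\tanh$ is 1-Lipschitz, the first bound in (11) follows.

By (9), $\zeta\|g_t\|\lesssim n^{-\gamma/2}$. So the $i$-th term $h(z_i^\circ)$ of the second sum in (10) satisfies $|h(z_i^\circ)|\le\chi z_i^\circ$ for some $\chi\lesssim\|g_t\|$. This is $o(1)$ uniformly on $[0,\zeta]$. Over $T$ rounds, the posterior of $z_i$ thus stays within a factor $1+o(1)$ of its prior, which gives the second-moment bound.

With expectations under the current posterior, the mean of $z_i$ moves by
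$$\frac{|\mathbb E[(z_i-\mathbb Ez_i)(e^{h}-1)]|}{\mathbb Ee^{h}}\le C\chi\,\mathbb Ez_i^2\lesssim\nu\|g_t\| .$$
Hence $a_{t+1}\lesssim\sqrt{mn}\,\nu\,b_t$, and (9) completes the induction.

By (11), $a_T,b_T\lesssim n^{-\gamma\lfloor T/2\rfloor/2}$. For $T$ large enough, with probability $1-o(1)$,
$$B\,\|f_Tv^\top+zg_T^\top\|_F=o(1),\qquad\|\hat v_T\|=o(\sqrt n).\tag{12}$$

**Step 4: assembling the ballots.** Suppose we are also given
$$R=B(z-\hat z_T)(v-\hat v_T)^\top+W,\tag{13}$$
with $W$ a fresh standard Gaussian matrix. From $\mathcal F_T$ and $R$ alone we can compute
$$Y=\frac{\sum_{t<T}(P_t+Q_t)+R-B\hat z_T\hat v_T^\top}{\sqrt{2T+1}}=\ell^2\big(zv^\top-f_Tv^\top-zg_T^\top\big)+\frac{W+\sum_{t<T}(W_t+W_t')}{\sqrt{2T+1}} .$$

Condition on everything except $W$. By (12), deleting the terms containing $f_T$ and $g_T$ changes the joint law by $o(1)$ in total variation. What remains is $\ell^2zv^\top$ plus a standard Gaussian matrix independent of $(z,v,\mathcal F_0)$.

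Since $\zeta\le n^{-1/4}$, we may apply Lemma 4(b) to row $i$ of $Y$ for each weak voter $i$. Add the strong ballots from $\mathcal F_0$. Jointly with $v$, the result is within $o(1)$ of a sample from the mixture centered at $\sigma^v$.

Run the estimator on this sample, and put $q_a=(n-a-2V_a(\hat\sigma))/n\in[-1,1]$. If $\hat\sigma$ beats chance by $\eta$, then (1) gives $\langle q,v\rangle\ge\eta(n-1)$. By (12), with probability at least $p-o(1)$,
$$\langle q,v-\hat v_T\rangle\ge\eta n/2.\tag{14}$$

**Step 5: obtaining $R$ from a biclique.** Take an instance with
$$h_1=\lceil\sqrt m\rceil,\qquad h_2=\lceil\sqrt n\rceil,\qquad N_j=h_j\lceil n^{\gamma/20}\rceil .$$
Let $s_1,s_2$ be the indicator vectors of the planted rows and columns. Both are zero under the null.

Let $p_0,p_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1/\ell,1)$. Replace each entry 1 by a draw from $p_1$. Replace each entry 0 by a draw from the density proportional to $(2p_0-p_1)_+$, using rejection sampling. The negative part of $2p_0-p_1$ has mass $e^{-\Omega(\ell^2)}$. Up to total variation $o(1)$, we obtain $Z=s_1s_2^\top/\ell$ plus standard Gaussian noise.

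With a fresh standard Gaussian matrix $W''$, put $Z^\pm=(Z\pm W'')/\sqrt2$. Given $s_1,s_2$, these two matrices are independent. Each has standard noise and mean $\kappa s_1s_2^\top$, where $\kappa=1/(\sqrt2\,\ell)$.

Run Step 2, keep $\mathcal F_T$, and discard $(z,v)$. Split the voters into $h_1$ blocks of size at most $h_1$. Let $A_1$ be block diagonal with $N_1$ columns per block. Each column is an independent draw of $z-\hat z_T$ from the posterior, restricted to its block of voters. Build $A_2$ in the same way from $v-\hat v_T$, with $h_2$ blocks of items and $N_2$ columns per block.

Given $\mathcal F_T$, the entries of each block are independent and centered. For a matrix with such entries, dimensions at most $N$, entries bounded by $b$ and variances at most $\varsigma^2$, the matrix Bernstein inequality [22] states
$$\mathbb P(\|A\|\ge y)\le2N\exp\Big(-\frac{y^2/2}{N\varsigma^2+by/3}\Big).$$
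With Step 3 and (9), this gives, with probability $1-o(1)$,
$$\|A_1\|^2\lesssim\nu N_1+\zeta^2\lesssim n^{-1/2-\gamma/2+\gamma/20},\qquad\|A_2\|^2\lesssim n^{1/2+\gamma/20}.\tag{15}$$
Thus $(B/\kappa)\|A_1\|\|A_2\|\le1$ with probability $1-o(1)$. If this fails, the test accepts the null. Otherwise set
$$R=(B/\kappa)\,A_1Z^+A_2^\top+\Xi,$$
where $\Xi$ is a fresh centered Gaussian matrix with covariance $I-(B/\kappa)^2(A_1A_1^\top)\otimes(A_2A_2^\top)$. Conditionally on $\mathcal F_T,A_1,A_2,s_1,s_2$, the matrix $R$ equals $B(A_1s_1)(A_2s_2)^\top$ plus standard Gaussian noise.

Under the alternative, $s_1$ and $s_2$ select exactly one column of each block. Hence
$$z'=\hat z_T+A_1s_1,\qquad v'=\hat v_T+A_2s_2$$
is an exact draw from the posterior given $\mathcal F_T$. By Bayes' rule, $(z',v',\mathcal F_T)$ has the same law as $(z,v,\mathcal F_T)$. Up to total variation $o(1)$, the matrix $R$ has the form (13) for $(z',v')$. So Step 4 applies, and (14) becomes
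$$\langle A_2^\top q,s_2\rangle\ge\eta n/2\quad\text{with probability at least }p-o(1).\tag{16}$$

**Step 6: the test.** Put $w=A_2^\top q$. Reject the null if some coordinate of $Z^-w$ exceeds $\ell\|w\|$. Given $s_1,s_2$, the vector $w$ is independent of $Z^-$. Under the null, the test therefore rejects with probability $o(1)$.

Under the alternative, (15) gives $\|w\|\lesssim n^{3/4+\gamma/40}$. On the event (16), a planted coordinate of $Z^-w$ has mean at least $\kappa\eta n/2$ and standard deviation $\|w\|$. So the test rejects with probability at least $p-o(1)$. It runs in polynomial time, which contradicts Conjecture 1. ∎

## G Proof of Theorem 8

(a) For a nonempty set $J$ of voters, let $\omega_J$ be the uniform weighting on $J$. Choose $J$ to maximize $\|X(\omega_J)\|^2-\operatorname{pen}(J)$, where $\operatorname{pen}([m])=0$ and $\operatorname{pen}(J)=\ell^2|J|$ otherwise. By the argument for (E1) and (E2), with probability at least $1-n^{-3}$,
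$$\|\xi(\omega_J)\|^2\le C\big(n+\operatorname{pen}(J)/\ell\big)\quad\text{for all }J.\tag{17}$$

Write $F=\Phi(\ell^{-3})\ge\ell^2$. Either the first or the last term of $F$ is at least $F/3$. In the first case take $J=[m]$. In the second case, split the voters of that term into $O(\ell)$ dyadic classes of quality, and let $J$ be the class with the largest $\sum\lambda_i^2$. In both cases
$$\Lambda(\omega_J)^2\ge cF/\ell\qquad\text{and}\qquad n\Lambda(\omega_J)^2\ge\ell\operatorname{pen}(J).$$
By (3) and (17), the maximum of the objective is at least $cnF/\ell\ge cn\ell$.

For the maximizing weighting $\hat\omega$, (17) now gives $\|\xi(\hat\omega)\|^2\le C\|X(\hat\omega)\|^2/\ell$. Hence $\Lambda(\hat\omega)^2\ge cF/\ell$ and (7) holds. Conclude as in Section D.

(b) Suppose the probability is at least $p>0$ along a subsequence. Apply Lemma 11 with $x=1$ and $\varphi=\delta_n$, and reveal the strong voters and their dispersions.

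Let $U$ be the uniform law on $S_n$. Put $D=d(\pi,\sigma_0)-\frac12\binom n2$ and $\psi(t)=\log\mathbb E_Ue^{-tD}$. The density of $M(\sigma_0,\theta)$ with respect to $U$ is $L_\theta=e^{-\theta D-\psi(\theta)}$. We have $\psi(0)=\psi'(0)=0$, and independence of the inversion coordinates gives $0\le\psi''\le n^3/4$.

A strong ballot therefore has Kullback–Leibler divergence $\theta\psi'(\theta)-\psi(\theta)\le n\lambda^2/4$ from $U$. For independent weak dispersions $\theta,\theta'$ we have $n^3\theta\theta'\le1$. So a weak ballot has $\chi^2$-divergence
$$\mathbb E\,e^{\psi(\theta+\theta')-\psi(\theta)-\psi(\theta')}-1\le\mathbb E\,e^{n^3\theta\theta'/4}-1\le n(\mathbb E\lambda)^2 .$$
By (8), the joint law of $\sigma_0$ and the data has divergence $O(n\delta_n)$ from the law $\mathbb Q$ in which all ballots are uniform.

Under $\mathbb Q$ the estimate is independent of $\sigma_0$. Hoeffding's inequality for the inversion vector shows that the event $\mathcal B$ of beating chance by $\eta$ has $\mathbb Q(\mathcal B)\le e^{-c\eta^2n}$. The inequality $\mathbb P(\mathcal B)\log(1/\mathbb Q(\mathcal B))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$ then gives $\mathbb P(\mathcal B)=o(1)$, a contradiction. ∎

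## H Proof of Theorem 9

(a) Take $\sigma_0$ to be the identity and fix items $a<b$. We build two weightings. Neither changes when $a$ and $b$ are exchanged in any ballot.

*First weighting.* In each $X_i$, replace coordinates $a$ and $b$ by their average. This orthogonal projection moves $u_i$ by at most $2\lambda_i$, and it preserves items 1, 2 and 4 of Lemma 3. Let $\omega^{(1)}$ be the output on these scores of the search in Theorem 8, or of Algorithm 1 for the polynomial-time claim. Since $\vartheta_i\ge\lambda_i/n$, whenever the corresponding theorem applies we have, with probability at least $1-n^{-3}$,
$$\langle\omega^{(1)},\vartheta\rangle^2\ge c\,\Phi(\ell^{-3})/(n^2\ell^4).\tag{18}$$

*Second weighting.* Let
$$D_i=1+\min_{j\ne i}\frac1n\sum_{e\ne a,b}|\pi_i(e)-\pi_j(e)|,\qquad y_i=\frac{\mathbf 1\{D_i\le n/\sqrt\ell\}}{D_i}.$$
Put $\omega^{(2)}=y/\|y\|$, or $0$ if $y=0$.

By the top-down description in Section B, each ranking has probability at most
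$$\prod_{N\le n}(\theta_i+1/N)\le\big(3(\theta_i+1/n)\big)^n.$$
For $\Delta\ge1$, at most $(C\Delta)^n$ integer vectors lie within $L^1$-distance $2n\Delta$ of a given one. So $\mathbb P(D_i\le\Delta)\le m\,(C\Delta(\theta_i+1/n))^n$. With probability $1-n^{-\omega(1)}$, all voters therefore have $D_i\ge c/(\theta_i+1/n)$. This implies $y_i\le C\vartheta_i$, and hence $\langle\omega^{(2)},\vartheta\rangle\ge c\|y\|$.

Let $H=\{i:n\vartheta_i\ge\ell^2\}$ and $S_H=\sum_{i\in H}\vartheta_i^2$. The displacement bound of [3, Lemma 17] states
$$\mathbb P(|\pi(e)-\sigma_0(e)|\ge t)\le\frac{2\exp(-\theta t)}{1-\exp(-\theta)} .$$
With probability at least $1-n^{-3}$, each $i\in H$ thus displaces every item by at most $C\ell/\vartheta_i$. Compare each voter of $H$ with a member of $H$ of largest $\vartheta$. All but one of them have $D_i\le C\ell/\vartheta_i\le n/\sqrt\ell$. Therefore
$$\langle\omega^{(2)},\vartheta\rangle^2\ge c\,(S_H-1)/\ell^2.\tag{19}$$

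*The vote.* Outside $H$ we have $\vartheta_i\le\ell^2\lambda_i/n$, so
$$\ell^{10}\le\Psi(\ell^{-3})\le C\big(\ell^4\Phi(\ell^{-3})/n^2+S_H\big).$$
Either $\Phi(\ell^{-3})\ge cn^2\ell^6$ and (18) applies, or $S_H\ge c\ell^{10}$ and we use (19). In both cases $\omega=\omega^{(1)}+\omega^{(2)}$ satisfies $\langle\omega,\vartheta\rangle\ge c\ell$ and $\|\omega\|\le2$.

Order $a$ and $b$ by the $\omega$-weighted majority. Condition on the internal randomness, and on each ballot up to the exchange of $a$ and $b$. This fixes $\omega$ and leaves the votes independent. Exchanging a correctly ordered pair increases the distance by at least one. So vote $i$, coded as $\pm1$, has mean at least $\tanh(\theta_i/2)\ge c\vartheta_i$. By Hoeffding's inequality, the majority errs with probability at most $e^{-c\ell^2}$. A union bound over pairs completes the proof.

(b) Suppose the probability is at least $p>0$ along a subsequence. Apply Lemma 11 to $\Psi$ with $x=1$ and $\varphi=\delta_n$, and reveal the strong voters and their dispersions.

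Compare two centers that differ by an adjacent transposition. A strong ballot contributes divergence $\theta\tanh(\theta/2)\le\theta^2$. For weak $\theta$, the two densities differ pointwise by at most $2\theta L_\theta$. Let $\theta,\theta',\theta''$ be independent weak dispersions. By Jensen's inequality, a weak ballot contributes $\chi^2$-divergence at most
$$4\,\mathbb E_U\frac{(\mathbb E\,\theta L_\theta)^2}{\mathbb EL_\theta}\le4\,\mathbb E\Big[\theta\theta'\,e^{\psi(\theta+\theta'-\theta'')-\psi(\theta)-\psi(\theta')+\psi(\theta'')}\Big]\le C(\mathbb E\theta)^2 .$$
The last step uses $0\le\psi(t)\le n^3t^2/8$ and $\theta,\theta',\theta''\le n^{-3/2}$.

The total divergence is $O(\delta_n)$, so the two sample laws are $o(1)$ apart in total variation. For fixed $j$, the same holds among the $2^j$ centers generated by $j$ disjoint adjacent transpositions. The estimator succeeds with probability at least $p$ at each of them. Hence $2^jp\le1+o(1)$, which is false for large $j$. ∎

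## I Proof of Corollary 10

If there are no experts, then $\Phi=0$. With $s\ge1$ experts,
$$\Phi(x)=\lambda^2\Big(\frac{s^2}{m}+1+s\,\mathbf 1\{n\lambda^2x\ge1\}\Big).$$
For $\beta>\frac12$, this is the constant $\lambda^2(1+s^2/m)$, which also equals $\Gamma$. For $\beta<\frac12$,
$$\Phi(\ell^{-3})=\Phi(1)\asymp s\lambda^2,\qquad\Gamma\asymp\min\big\{s\lambda^2,\ (1+s^2/m)\,n\lambda^4\big\}.$$
With probability $1-o(1)$ we have $s\le\ell rm$, and also $s\ge rm/2$ when $rm\to\infty$. Theorems 6, 7 and 8 now give the last two columns. The first column is Theorem 8 applied to the experts alone. ∎
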